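\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hr}{\hat\rho}

\title{Spectral Convergence of Kernel Koopman Methods for Time-Dependent Incompressible Flows, and the Batchelor Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study transport by a Gaussian velocity field that is white in time and whose spatial covariance is a divergence-free operator-valued Mat\'ern kernel of smoothness $\nu$. We show that its Koopman operators have a discrete Lyapunov spectrum above an explicit threshold, although they are unitary for $\nu>1$. Kernel ridge regression on noisy tracer data converges to these exponents and their modes, with no spurious exponent above the threshold. For $\nu\le1$ the threshold is $-\infty$, so every exponent converges. We also prove the lower bound in the Batchelor scale conjecture for these fields: the decay rate of an advected and diffused scalar is bounded uniformly in the diffusivity, for every $\nu$ in dimension $d\ge3$ and for $\nu>1$ in dimension two. If $d\ge3$, $\nu>1$ and the correlation length is short, this rate converges to the leading inviscid exponent as the diffusivity vanishes.
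\end{abstract}

\begin{center}
\textbf{Keywords:} operator-valued kernels, Koopman operator, Lyapunov exponents, passive scalars
\end{center}

\subsection*{AMS Subject Classification (2020)}
Primary: 37H15, 37M25, 47B33\\
Secondary: 46E22, 60H15, 76F25

\section{Introduction}

Transport by an unsteady velocity field is a basic example of spatio-temporal dynamics. Reduced-order models of it rest on two expectations: a few modes govern the long-term behavior, and the modes computed from data settle down as the resolution increases.

Withanachchi \cite{W} proposed to justify such models by combining operator-valued kernels with kernel Koopman approximations. The spectral convergence theorem stated there assumes a compact, self-adjoint Koopman operator. For a smooth incompressible flow, however, the operator is unitary on $L^2$. A time-dependent field also produces a different operator at each step, so eigenvalues must be replaced by Lyapunov exponents \cite{FLS}.

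Existing theory does not cover this situation. For a single map there are results on strong convergence \cite{KM}, uniform errors \cite{Koh}, verified spectra \cite{BCC}, and resonances of analytic expanding maps \cite{BJS,Wor}. Recent work on nonautonomous and random systems treats equivariant measures \cite{GLN} and annealed resonances \cite{JP}. Lyapunov exponents can collapse under perturbations that are small in norm \cite{GQ}. They are stable under small random perturbations of matrix and Hilbert--Schmidt cocycles \cite{LY,FGQ}, but finite-rank approximations of a unitary operator cannot converge in norm.

When the regularizing kernel is the heat kernel, the question is a well-known one in fluid mixing. Pierrehumbert \cite{P} observed that a diffusing scalar settles into a ``strange eigenmode'', whose decay rate is expected to have a limit as the diffusivity $\kappa$ tends to zero \cite{HV}. That the rate even stays bounded is the lower bound in the Batchelor scale conjecture \cite{MD}. It fails for some deterministic fields \cite{Row}. For stochastic Navier--Stokes velocities, \cite{HPRY} bounds the rate by a negative power of $\kappa$. The closest result we know is \cite{CC}, which gives a uniform bound for a particular white-in-time field with four modes and for a three-dimensional analogue.

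We treat these questions for Gaussian fields with Mat\'ern covariance, that is, for the Kraichnan model with a power-law spectrum. We prove the following.
\begin{itemize}
\item \textbf{An intrinsic discrete spectrum.} The inviscid flow has finitely many exponents and modes above any level $a>\lambda_*$, where $\lambda_*$ is explicit (Theorem~\ref{thm:spectrum}).
\item \textbf{The Batchelor bound.} Decay is at most exponential, uniformly in $\kappa$ (Theorem~\ref{thm:batchelor}).
\item \textbf{Spectral convergence from data.} Kernel Koopman matrices built from noisy snapshots recover all exponents and modes above $\lambda_*$ (Theorem~\ref{thm:data}).
\item \textbf{The limit of vanishing diffusivity.} For differentiable flows with short correlation length in dimension $d\ge3$, the decay rate converges to the leading intrinsic exponent (Theorem~\ref{thm:limit}).
\end{itemize}

Section~\ref{sec:prelim} sets up the model and the estimator. Section~\ref{sec:main} proves the first two results and Section~\ref{sec:conv} the last two. Sections~\ref{sec:app} and~\ref{sec:concl} give consequences and state what remains open.

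\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We work on $\R^d/2\pi\Z^d$, $d\ge2$, with normalized volume. Scalar functions are real and have mean zero. We write
\[
\|f\|_\sigma^2=\sum_{l\ne0}|l|^{2\sigma}|\hat f_l|^2,\qquad \|f\|=\|f\|_0,\qquad H=H^{-1/2}.
\]
The projection onto frequencies $|l|\le K$ is $\Pi_K$, and $\cP$ is the space of trigonometric polynomials. For a sequence of operators, $A_{n,j}=A_n\cdots A_{j+1}$ and $A_{n,n}=I$. The norm $\|\wedge^kA\|$ is the product of the $k$ largest singular values of $A$. Constants do not depend on the diffusivity $\kappa\in[0,1]$ or the resolution $N$ unless this is indicated.

\subsection{Operator-Valued Kernels and Time-Dependent Vector Fields}

Fix a smoothness $\nu>0$ and an inverse correlation length $\gamma\ge1$, and put $s=\nu+d/2$. Let $P_m$ be the orthogonal projection onto $m^\perp$. The divergence-free Mat\'ern kernel is
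\[
\Gamma(x-x')=\sum_{m\neq0}q(m)P_m\,e^{im\cdot(x-x')},\qquad q(m)=c_\gamma\big(1+|m|^2/\gamma^2\big)^{-s}.
\]
We choose $c_\gamma\asymp\gamma^{-d}$ so that $\Gamma(0)=2I$, which fixes the unit of time. The reproducing kernel Hilbert space of $\Gamma$ consists of the mean-zero divergence-free fields in $H^s$. The velocity is the time derivative of the Wiener process $W$ with covariance $\min(t,t')\Gamma(x-x')$.

\subsection{Koopman Operators}

In It\^o form, transport by this velocity with diffusivity $\kappa$ is
\begin{equation}\label{eq:spde}
d\rho=(1+\kappa)\Delta\rho\,dt-dW\cdot\nabla\rho .
\end{equation}
We use the following standard facts \cite{LJR,Kun}. For $\rho_0=f\in L^2$ there is a unique adapted solution bounded in $L^2$. It equals $S^\kappa_{t,0}f$, where the random operators $S^\kappa_{t,t'}$ form a cocycle with independent stationary increments. Their adjoints are volume-preserving Markov kernels, so they are contractions of $L^2$. By uniqueness, $S^\kappa_{t,0}f\to S^0_{t,0}f$ weakly in $L^2(\PP\otimes dx)$ as $\kappa\to0$.

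Put $S_n=S^0_{n,n-1}$. The \emph{Koopman operator} of step $n$ is $S_n^*$. If $\nu>1$, then $S_n^*g=g\circ\Phi_n$ for a volume-preserving $C^1$ diffeomorphism $\Phi_n$, and so $S_n$ is also bounded on $H$.

For $\kappa>0$ we have $d\|\rho\|^2=-2\kappa\|\nabla\rho\|^2dt$, and $S^\kappa_{1,0}$ is compact by Nash's inequality. The top exponent
\[
\lambda^\kappa=\lim_{t\to\infty}t^{-1}\,\E\log\|S^\kappa_{t,0}\|
\]
is also the almost sure exponent of $\|S^\kappa_{t,0}\|$.

For an even weight $w_l\ge0$ put $Y_w=\sum_l w_l|\hr_l|^2$ and
\[
\cI w(l)=\sum_{m\ne0}q(m)|P_ml|^2w_{l+m},\qquad \cL w(l)=\cI w(l)-2|l|^2w_l .
\]
It\^o's formula for the Fourier coefficients gives
\begin{equation}\label{eq:ito}
dY_w=\sum_l\big(\cL w(l)-2\kappa|l|^2w_l\big)|\hr_l|^2\,dt+d(\text{martingale}),\qquad d\langle Y_w\rangle=4Q_w\,dt,
\end{equation}
where
\[
Q_w=\sum_{m\ne0}q(m)\Big|\sum_{k+l=m}(P_mk)\,w_k\hr_k\hr_l\Big|^2 .
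\]
The sums converge absolutely if $w_l=O(|l|^{-2})$, and for every bounded $w$ if $\kappa>0$.

\subsection{Lyapunov Exponents}

We need the multiplicative ergodic theorem in the following form \cite{Rue,LL}.

\begin{theorem}[Multiplicative Ergodic Theorem]\label{thm:met}
Let $(T_n)_{n\in\Z}$ be a stationary ergodic sequence of bounded injective operators on a separable Hilbert space, with $\E\log^+\|T_1\|<\infty$. Suppose that each $T_{n,0}$ is within $r^n$ of a finite-rank operator. Define $\mu_1\ge\mu_2\ge\cdots$ by
\[
\mu_1+\dots+\mu_k=\inf_n n^{-1}\E\log\|\wedge^kT_{n,0}\|=\lim_n n^{-1}\log\|\wedge^kT_{n,0}\|\quad\text{a.s.}
\]
Let $a>\log r$ differ from every $\mu_k$. Then $m=\#\{k:\mu_k>a\}$ is finite, and there are stationary projections $\mathsf P_n$ with $m$-dimensional ranges $F_n$ and $\mathsf P_nT_n=T_n\mathsf P_{n-1}$. The singular values of $T_{n,0}|_{F_0}$ have exponents $\mu_1,\dots,\mu_m$. For each $\delta>0$ there is a finite random $C$ such that, for $n,j\ge0$,
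\begin{equation}\label{eq:dich}
\begin{aligned}
\|T_{n,j}(I-\mathsf P_j)\|&\le Ce^{\delta j+a(n-j)}&&(j\le n),\\
\|(T_{j,n}|_{F_n})^{-1}\mathsf P_j\|&\le Ce^{\delta j+a(n-j)}&&(j\ge n).
\end{aligned}
\end{equation}
\end{theorem}

\subsection{The Kernel Estimator}\label{sec:scheme}

Let $\psi$ be the vector of normalized sines and cosines with frequencies $0<|l|\le N$. Take a translation-invariant scalar kernel whose Fourier coefficients are bounded below by a multiple of a power of $|l|$, for example a Sobolev kernel. Its restriction to these frequencies is $\psi(x)^\top D\psi(x')$ with $D$ diagonal.

At step $n$, draw $M$ independent uniform points $x_i$ and put $\widehat G=M^{-1}\sum_i\psi(x_i)\psi(x_i)^\top$. Redraw them in the rare event that $\|\widehat G-I\|>1/2$. Let $y_i=\Phi_n(x_i)$; if $\nu\le1$, draw the $y_i$ independently from the Markov kernel $S_n^*$ at $x_i$. We observe $\psi(y_i)+\xi_i$, where the $\xi_i$ are independent Gaussian vectors with mean zero and covariance $\varsigma^2I$, for a fixed $\varsigma>0$. If the data are exact, the algorithm adds this noise itself.

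Kernel ridge regression with parameter $\alpha$ gives the Koopman matrix $(A_n^N)^\top$, where
\[
A_n^N=\widehat C\,(\widehat G+\alpha D^{-1})^{-1},\qquad \widehat C=\frac1M\sum_{i=1}^M\big(\psi(y_i)+\xi_i\big)\psi(x_i)^\top .
\]
We assume that $0\le\alpha\le1/N$ and $N^{2d+2}\le M\le N^b$ for some fixed $b$. The Lyapunov exponents of the independent matrices $A_n^N$ are $\lambda_1^N\ge\lambda_2^N\ge\cdots$. We extend $A_n^N$ by zero to frequencies above $N$.

\section{Main Results}\label{sec:main}

\subsection{Decay of High Frequencies}

The threshold is
\[
\lambda_*=\tfrac12\limsup_{|l|\to\infty}\cL h(l)/h_l,\qquad h_l=|l|^{-1}.
\]
Mean-square estimates like the next one appear in \cite{BFP,DD} for smooth flows and in \cite{GGM} for rough ones.

\begin{lemma}\label{lem:LY}
If $\nu\le1$, then $\lambda_*=-\infty$. If $\nu>1$, then $\lambda_*\le-c\gamma^2$ for all large $\gamma$, with $c=c(d,\nu)>0$. In all cases, for $a>\lambda_*$,
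\begin{equation}\label{eq:LY}
\E\|S^\kappa_{t,0}f\|_{-3/4}^2\le e^{Ct}\|f\|_{-3/4}^2,\qquad
\E\|S^\kappa_{t,0}f\|_H^2\le e^{2at}\|f\|_H^2+C_{a,t}\|f\|_{-3/4}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $h_l=|l|^{-2\sigma}$ with $0<\sigma\le1$, and let $e=l/|l|$. Pairing $m$ with $-m$ gives
\[
\frac{\cL h(l)}{h_l}=|l|^2\sum_mq(m)\,\Omega(m/|l|),\qquad
\Omega(\xi)=\sin^2\vartheta\,\Big(\frac{|e+\xi|^{-2\sigma}+|e-\xi|^{-2\sigma}}2-1\Big),
\]
where $\vartheta$ is the angle between $\xi$ and $e$. Near the origin,
\[
\Omega(\xi)=\Omega_2(\xi)+O(|\xi|^4),\qquad \Omega_2(\xi)=-\sigma|\xi|^2\sin^2\vartheta\,\big(1-(2+2\sigma)\cos^2\vartheta\big).
\]
Since $\sin\vartheta\le|e\pm\xi|$, we have $|\Omega|\le C\min(1,|\xi|^2)$. In particular $\cL h\le Ch$ when $\nu>1$.

Now let $\sigma<1$, so that $\Omega$ is continuous. Averaging a function of $\vartheta$ with weight $\sin^2\vartheta$ over a sphere in $\R^d$ is the same as averaging it over a sphere in $\R^{d+2}$. There $|x|^{-2\sigma}$ is strictly superharmonic. Hence the spherical means of $\Omega$ and $\Omega_2$ are negative. Comparison of sums with integrals gives, uniformly in $e$ as $|l|\to\infty$,
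\[
\frac{\cL h(l)}{h_l}=
\begin{cases}
-(c'+o(1))|l|^{2-2\nu},&\nu<1,\\
-(c'+o(1))\log|l|,&\nu=1,\\
\sum_mq(m)\Omega_2(m)+o(1),&\nu>1,
\end{cases}
\]
with $c'>0$. The last sum is a Riemann sum in $m/\gamma$, and is at most $-c\gamma^2$ for large $\gamma$.

For $\kappa>0$, \eqref{eq:LY} follows from \eqref{eq:ito} and Gronwall's inequality, first with $\sigma=3/4$ and then with $\sigma=1/2$. Weak lower semicontinuity gives the case $\kappa=0$.
\end{proof}

\subsection{The Discrete Spectrum of the Inviscid Flow}

The mixing rate of $f$ is $\chi(f)=\limsup_n n^{-1}\log\|S_{n,0}f\|_H$.

\begin{theorem}[Discrete Koopman Spectrum]\label{thm:spectrum}
Suppose that $\lambda_*<0$. There are deterministic $0\ge\lambda_1\ge\lambda_2\ge\dots\ge\lambda_*$, with $\lambda_k\to\lambda_*$, such that the following holds for every $a>\lambda_*$ outside this sequence. Put $m(a)=\#\{k:\lambda_k>a\}$.
\begin{enumerate}
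\item Almost surely, $\{f\in\cP:\chi(f)\le a\}$ has codimension $m(a)$ in $\cP$.
\item There is a stationary sequence of $m(a)$-dimensional spaces $\cF_n\subset H$ such that, for each $f\in L^2$, almost surely
\[
\limsup_n n^{-1}\log\operatorname{dist}_H(S_{n,0}f,\cF_n)\le a .
\]
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:LY} controls each fixed $f$ in mean square. It gives no bound on essential norms, so Theorem~\ref{thm:met} does not apply to $S_n$. We apply it instead to the history of the low modes, using the Mori--Zwanzig identity \cite{Z}.

Let $(A_n)_{n\in\Z}$ be any independent, identically distributed bounded operators on $L^2$. Put $\Pi=\Pi_K$ and $\Pi'=I-\Pi$. Suppose that $0<\theta<r<1$ and
\begin{equation}\label{eq:hyp}
\E\|A_1f\|_H^2\le C\|f\|_H^2,\qquad \E\|A_1\Pi'f\|_H^2\le\theta^2\|f\|_H^2 .
\end{equation}
By Lemma~\ref{lem:LY}, this holds for $A_n=S^\kappa_{n,n-1}$ whenever $\log\theta>\lambda_*$ and $K$ is large.

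Let $E$ be the range of $\Pi$, with the norm of $H$. Put $B_n=\Pi'A_n$ and $G(n,j)=\Pi A_nB_{n-1,j}|_E$ for $j<n$. Independence gives
\begin{equation}\label{eq:memory}
\E\|B_{n,j}f\|_H^2\le C\theta^{2(n-j)}\|f\|_H^2,\qquad \E\|G(n,j)\|^2\le C\theta^{2(n-j)} .
\end{equation}
For $z=(z^0,z^1,\dots)\in\ell^2(E)$ define
\[
T_nz=\Big(\sum_{i\ge0}r^{-i}G(n,n-1-i)z^i,\ rz^0,\ rz^1,\dots\Big),\qquad
J_nz=\sum_{i\ge0}r^{-i}B_{n,n-i}z^i\in H .
\]
Because $E$ is finite-dimensional, \eqref{eq:memory} gives $\E\|T_n\|^2+\E\|J_n\|^2<\infty$. Moreover $\|T_nz\|\ge r\|z\|$, and $T_n$ is a finite-rank perturbation of $r$ times the shift. So Theorem~\ref{thm:met} applies, and every $\mu_k\ge\log r$.

For $f\in L^2$ put $b_0=\Pi f$ and $b_n=\Pi A_nB_{n-1,0}\Pi'f$ for $n\ge1$. Let $\beta(f)^2=\sum_nr^{-2n}\|b_n\|_H^2$, so that $\E\beta(f)^2\le C\|f\|_H^2$.

\begin{lemma}\label{lem:red}
Let $a$ and $F_n$ be as in Theorem~\ref{thm:met}. There are random vectors $c(f)\in F_0$, linear in $f$, and a finite random $C$ independent of $f$, such that $\|c(f)\|\le C\beta(f)$ and
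\begin{equation}\label{eq:exp}
\|A_{n,0}f-J_nT_{n,0}c(f)\|_H\le C\beta(f)\|J_n\|e^{an}+\|B_{n,0}\Pi'f\|_H .
\end{equation}
Almost surely, $\limsup_n n^{-1}\log\|A_{n,0}f\|_H\le a$ if and only if $c(f)=0$. Almost surely, $c(\cP)=F_0$ and $J_0$ is injective on $F_0$.
\end{lemma}

\begin{proof}
Put $x_n=\Pi A_{n,0}f$. Induction gives
\[
A_{n,0}f=\sum_{j=0}^nB_{n,j}x_j+B_{n,0}\Pi'f,\qquad x_n=\sum_{0\le j<n}G(n,j)x_j+b_n .
\]
Let $z_n=(x_n,rx_{n-1},\dots,r^nx_0,0,\dots)$ and $\iota x=(x,0,\dots)$. These identities become
\[
A_{n,0}f=J_nz_n+B_{n,0}\Pi'f,\qquad z_n=T_nz_{n-1}+\iota b_n,\qquad z_{-1}=0 .
\]
Define $c(f)=\sum_{j\ge0}(T_{j,0}|_{F_0})^{-1}\mathsf P_j\iota b_j$. Then
\[
z_n-T_{n,0}c(f)=\sum_{j\le n}T_{n,j}(I-\mathsf P_j)\iota b_j-\sum_{j>n}(T_{j,n}|_{F_n})^{-1}\mathsf P_j\iota b_j .
\]
Use \eqref{eq:dich} with $\delta<a-\log r$. It bounds $\|c(f)\|$ by $C\beta(f)$ and the last display by $C\beta(f)e^{an}$, which proves \eqref{eq:exp}. It also shows that $z_n$ has exponent at most $a$ exactly when $c(f)=0$. By Borel--Cantelli, $\|J_n\|=O(n)$ and $\|B_{n,0}\Pi'f\|_H=O(r^n)$. Since also $\|x_n\|_H\le\|A_{n,0}f\|_H$, the same criterion holds for $A_{n,0}f$.

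For surjectivity, take a finitely supported deterministic $z$ and put $f=J_0z$. This function lies in $L^2$ and is independent of $(A_n)_{n\ge1}$. The first $n+1$ entries of $z_n$ and $T_{n,0}z$ agree, so their difference is $O(r^n)$. Hence $c(f)=\mathsf P_0z$. As $L\to\infty$ we have $\E\beta(f-\Pi_Lf)^2\to0$, so $\mathsf P_0z$ lies in the finite-dimensional space $c(\cP)$. Letting $z$ run through a basis gives $c(\cP)=F_0$.

For injectivity, let $z$ be a bounded random vector that depends only on $(A_j)_{j\le0}$. Truncation of $z$ and Fatou's lemma give, for $n\ge1$,
\[
\E\Big\|\sum_{i\ge0}r^{-i}G(n,-i)z^i\Big\|_H^2\le C\,\E\|J_0z\|_H^2 .
\]
Apply this to the orthogonal projections of a basis onto $\ker J_0$. Almost surely these sums vanish on all of $\ker J_0$. There $\|T_{n,0}z\|=r^n\|z\|$, so $\ker J_0\cap F_0=\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Apply Lemma~\ref{lem:red} to $A_n=S_n$ with $\lambda_*<\log\theta<\log r<\min(a,0)$. The codimension in (1) equals $\#\{k:\mu_k>a\}$. Its definition involves neither $K$ nor $r$. Hence there is one sequence $\lambda_k\ge\lambda_*$ with $\mu_k=\max(\lambda_k,\log r)$ for all admissible choices. Since the $S_n$ are contractions of $L^2$, $\lambda_1\le0$. Part (2) is \eqref{eq:exp} with $\cF_n=J_nF_n$.
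\end{proof}

\subsection{A Lower Bound That Is Uniform in the Diffusivity}

\begin{theorem}[Batchelor Bound]\label{thm:batchelor}
Let $\gamma\ge1$. Suppose that $d\ge3$ and $\nu>0$, or that $d=2$ and $\nu>1$. There is $C_*<\infty$ such that, for every nonzero $f\in L^2$,
\[
\E\log\|S^\kappa_{t,0}f\|_H\ge-C_*t-C_f\qquad(t\ge0,\ 0\le\kappa\le1).
\]
In particular $\lambda^\kappa\ge-C_*$ for all $\kappa\in(0,1]$. If $d\ge3$, one can take $C_*=C(d,\nu)\log(2\gamma)$, and $\lambda_1\ge-C_*>\lambda_*$ whenever $\nu\le1$ or $\gamma$ is large.
\end{theorem}

As in \cite{CC}, we apply It\^o's formula to the logarithm of a low-frequency energy. Here every frequency feeds the low modes, so their relative volatility is unbounded, and we must show that it cannot drive them to zero. The use of such feeding to obtain lower bounds appears in \cite{HPRY}.

Let $w_k=e^{-|k|^2/(2\tau^2)}$, where $\tau=\tau(d,\nu)$ is large. Put $y=Y_w$ and $v=\sum_l\cI w(l)|\hr_l|^2$, and let $y'$ be the drift of $y$. By \eqref{eq:ito} and Cauchy--Schwarz,
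\begin{equation}\label{eq:y}
v-4\sum_l|l|^2w_l|\hr_l|^2\le y'\le v,\qquad Q_w\le yv .
\end{equation}
We also have
\begin{equation}\label{eq:Iw}
\cI w(l)=|l|^2\sum_{k\neq l}w_k|P_lk|^2\,\frac{q(l-k)}{|l-k|^2}\asymp q(l).
\end{equation}

\begin{lemma}\label{lem:three}
If $d\ge3$, then with $C_0=C(d,\nu)\log(2\gamma)$,
\[
y'-2Q_w/y\ge-C_0y,\qquad y'\ge v/2-C_0y .
\]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\gamma$. Let $g>0$ be a function on $\Z^d$ and let $h_l>0$. Put
\[
U(k,l)=\frac{g(l+k)+g(l-k)}{2g(l+k)\,h_l},\qquad\text{so that}\qquad \frac1{U(k,l)}+\frac1{U(-k,l)}=2h_l .
\]
Suppose that for every $m\ne0$ and every real unit vector $e\perp m$,
\begin{equation}\label{eq:schur}
q(m)\sum_{k\ne m}w_k(e\cdot k)^2\,U(k,m-k)\le1 .
\end{equation}
Then Cauchy--Schwarz and the evenness of $w_k|\hr_k|^2$ give
\begin{equation}\label{eq:Qh}
Q_w\le\sum_{k,l}\frac{w_k|\hr_k|^2|\hr_l|^2}{U(k,l)}=y\sum_lh_l|\hr_l|^2 .
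\end{equation}
We will arrange \eqref{eq:schur} with
\begin{equation}\label{eq:slack}
h_l\asymp q(l),\qquad \cI w(l)-2h_l\ge c\,q(l)|l|^{-2}\quad\text{for }|l|\ge C .
\end{equation}
It suffices to check \eqref{eq:schur} for large $|m|$. The remaining $m$ are then handled by multiplying $h$ by a large constant on a large finite set.

Regard $F=\log q$ as a function of the radius $R$. Uniformly in $\gamma$, we have $|F^{(j)}|\le C_jR^{-j}$ for $j\ge1$ and $q(m)/q(l)\le C(1+|m-l|)^{2s}$. Terms with $|k|>R/4$ are therefore negligible in the expansions below. Let $Z=\sum_kw_kk_1^2$. The probability weights $w_k(e\cdot k)^2/Z$ are even and have covariance $\tau^2(I+2ee^\top+o(1))$ as $\tau\to\infty$.

If $d\ge4$, take $g=1$ and $h=\frac54Zq$. The left side of \eqref{eq:schur} tends to $4/5$, while $\cI w\sim(d-1)Zq$. This gives \eqref{eq:slack}.

If $d=3$, the leading terms balance, and we expand to second order. Averaging a radial function over $m+k$ with the weights above produces the correction $\frac{\tau^2}2\mathcal D$, where $\mathcal D=\partial_R^2+4R^{-1}\partial_R$. Write $\mathcal E$ for errors of size $o(\tau^2)R^{-2}+O_\tau(R^{-3})$. Applied to $q/R^2$ in \eqref{eq:Iw}, this gives
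\[
\cI w=2Zq\Big(1+\frac{\tau^2}2\Big(F''+F'^2-\frac2{R^2}\Big)+\mathcal E\Big).
\]
Take $g=e^G=q^{1/2}(1+R^2)^{-3/4}$. The average of $\frac{q(m)}{q(m-k)}\cdot\frac{g(m)+g(m-2k)}{2g(m)}$ is
\[
1+\tau^2\Big(\frac{F'^2}2-F'G'+G'^2+\mathcal DG-\frac{\mathcal DF}2\Big)+\mathcal E
=1+\frac{\tau^2}2\Big(\frac{F'^2}2-\frac9{2R^2}\Big)+\mathcal E .
\]
For large $R$ choose
\[
h=Zq\Big(1+\frac{\tau^2}2\Big(\frac{F'^2}2-\frac4{R^2}\Big)\Big).
\]
The left side of \eqref{eq:schur} is then $1-\tau^2/(4R^2)+\mathcal E$. This is at most $1$ if first $\tau$ and then $R$ is large. With $x=R^2/(\gamma^2+R^2)$,
\[
R^2\big(F''+F'^2/2\big)=-2sx+4sx^2+2s^2x^2\ge-\tfrac12 .
\]
Hence $\cI w-2h\ge Zq\big(\frac32\tau^2R^{-2}+\mathcal E\big)$, which proves \eqref{eq:slack}.

Finally, $c\gamma^{-d}|l|^{-2s}\le q(l)\le C$. So for $|l|^2\ge C\log(2\gamma)$, both $\cI w-2h$ and $\cI w/2$ exceed $4|l|^2w_l$. For the other $l$, the deficit is at most $C\log(2\gamma)w_l$. Now use \eqref{eq:y} and \eqref{eq:Qh}.
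\end{proof}

In dimension two the noise on the low modes can have rank one, and this argument fails. We then add to $y$ a term $u$ that measures the variance the low modes are about to receive. The idea is related to small-ball estimates for martingales with prescribed variance \cite{LPS}.

\begin{lemma}\label{lem:neg}
Let $d\ge2$ and $\nu>1$. There are $p\in(0,1]$, $C_1<\infty$ and quadratic forms $Y=Y^\kappa$ with $c\|f\|_{-s-1}^2\le Y(f)\le C\|f\|_{-s}^2$ such that
\begin{equation}\label{eq:neg}
\E\,Y(S^\kappa_{t,0}f)^{-p}\le Ce^{pC_1t}\,Y(f)^{-p}.
\end{equation}
If $d\ge3$, one can take $C_1=C_0+1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the added term.} By \eqref{eq:Iw}, choose $b_0,b_1$ with $4\,\cI w\le b_0q\le b_1\cI w$. For $0<\delta\le1$ put
\[
\varphi(l)=\frac{b_0q(l)}{\delta^{-1}+2\kappa|l|^2},\qquad u=Y_\varphi,\qquad Y=y+u .
\]
The function $\varphi$ is radially decreasing and satisfies $\varphi\le b_0\delta q$ and $|\nabla^j\varphi|\le C_j|l|^{-j}\varphi$. We claim that, with $C$ independent of $\delta$,
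\begin{equation}\label{eq:u}
|\cL\varphi|\le C\delta q,\qquad Q_\varphi\le C\delta uv .
\end{equation}
Both bounds use $\sum_m|m|^2q(m)<\infty$, which holds because $\nu>1$.

Write $\cL\varphi(l)=\sum_mq(m)|P_ml|^2(\varphi(l+m)-\varphi(l))$. After pairing $\pm m$, the terms with $|m|\le|l|/2$ sum to $O(\varphi(l))$. So do the negative terms with $|m|>|l|/2$. In the remaining terms $q(m)\le Cq(l)$ and $|P_ml|\le|l+m|$. They sum to at most $Cq(l)\sum_k|k|^2\varphi(k)\le C\delta q(l)$.

In $Q_\varphi$ we have $P_mk=-P_ml$, so the inner sum is bounded by
\[
\sum_{k+l=m,\ |k|\le|l|}|k|\,|\varphi(k)-\varphi(l)|\,|\hr_k||\hr_l| .
\]
If $|m|\le|l|/2$, the coefficient is at most $C|m|\sqrt{\varphi(k)\varphi(l)}$. These terms contribute at most $Cu^2\le C\delta uv$. Otherwise the coefficient is at most $|k|\varphi(k)$, and $q(m)\le Cq(l)$. By Young's convolution inequality these terms contribute at most $C(\sum_k|k|\varphi(k)|\hr_k|)^2v\le C\delta uv$. This proves \eqref{eq:u}.

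Consequently the drift of $u$ is $-b'v+u/\delta+O(\delta v)$, for some $b'=b'(\rho)\in[4,b_1]$.

\emph{Step 2: a corrected logarithm.} Put $\zeta=u/Y$, $b_2=2(b_1+3)$ and $\Psi=\log Y-b_2\zeta$. Then
\[
\Psi_y=\frac{1+b_2\zeta}Y,\qquad \Psi_{yy}=-\frac{1+2b_2\zeta}{Y^2},\qquad \Psi_u=\frac{1-b_2(1-\zeta)}Y,
\]
and all second derivatives are $O(Y^{-2})$. By \eqref{eq:y}, $y'\ge(1-\sqrt\delta)v-C_\delta y$. The cross-variation of $y$ and $u$ has rate at most $C\sqrt\delta\,Yv$. So the drift of $\Psi$ is at least
\[
\frac vY\Big(1+b_2\zeta-2(1-\zeta)(1+2b_2\zeta)-b'+b'b_2(1-\zeta)-C\sqrt\delta\Big)-C_\delta .
\]
The bracket is at least $b_2(4\zeta^2-7\zeta+4)-1-b_1-C\sqrt\delta$, and $4\zeta^2-7\zeta+4\ge15/16$. Fix $\delta$ small. Then $\Psi$ has drift at least $v/Y-C$, and $d\langle\Psi\rangle\le C(v/Y)\,dt$.

For small $p$, the process $e^{-p\Psi-pCt}$ is therefore a nonnegative local supermartingale. Stopping before $Y$ vanishes and using Fatou's lemma proves \eqref{eq:neg}, since $\Psi=\log Y+O(1)$.

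\emph{Step 3: the constant for $d\ge3$.} For $0<\eps\le1$ put $Y_\eps=y+\eps u$ and $\zeta_\eps=\eps u/Y_\eps$. Lemma~\ref{lem:three} gives
\[
\frac{y'}{Y_\eps}-\frac{2Q_w}{Y_\eps^2}=\frac{(1-\zeta_\eps)(y'-2Q_w/y)+\zeta_\eps y'}{Y_\eps}\ge-C_0+\frac{\zeta_\eps v}{2Y_\eps}.
\]
By Step 1, the other terms in the drift of $\log Y_\eps$ are at least $-C(\eps+\sqrt{\eps\zeta_\eps})v/Y_\eps$. The drift is thus at least $-C_0+(\zeta_\eps/4-C\eps)v/Y_\eps$. If $\zeta_\eps<4C\eps$, then $Y\le(1+4C)Y_\eps$. In every case the drift is at least $-C_0-C'\eps v/Y$, with $C'$ independent of $\eps$.

For a small fixed $\eps$, the function
\[
V=\frac{\log Y_\eps+2C'\eps\Psi}{1+2C'\eps}=\log Y+O(1)
\]
has drift at least $-C_0-1+cv/Y$, and $d\langle V\rangle\le C(v/Y)\,dt$. Conclude as in Step 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batchelor}]
For $d=2$, use \eqref{eq:neg} and Jensen's inequality.

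For $d\ge3$, Lemma~\ref{lem:three} says that $\log y$ has drift at least $-C_0$. It is bounded above, since $y\le\|f\|^2$. Stop when $y=1/j$, let $j\to\infty$, and apply the reverse Fatou lemma. This gives $\E\log y_t\ge\log y_0-C_0t$. As $y\le C\|\rho\|_H^2$, the bound holds with $C_*=C_0/2$.

At $\kappa=0$, the reverse Fatou lemma gives $\E\chi(f)\ge-C_*$. By Lemma~\ref{lem:LY}, $\lambda_*<-C_*$ if $\nu\le1$ or $\gamma$ is large. Theorem~\ref{thm:spectrum} then gives $\lambda_1\ge-C_*$.
\end{proof}

\subsection*{Novelty and Interpretation}

The Koopman operators need not be compact. What matters is that, once a scalar has been moved to high frequencies, its effect on the low modes decays exponentially in mean square. Passing to histories turns this averaged statement into pathwise quasi-compactness. It also turns the strong convergence of approximations into convergence in operator norm, as we show next.

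\section{Convergence of Kernel Koopman Approximations}\label{sec:conv}

From now on $T_n$, $J_n$, $F_n$ and $\mu_k$ refer to the sequence $S_n$. A superscript marks the same objects for an approximation.

\begin{lemma}\label{lem:pert}
Let the pairs $(A_n,S_n)$ be independent and identically distributed. Suppose that both sequences satisfy \eqref{eq:hyp} with fixed constants, and that $\E\|(A_1-S_1)f\|_H^2\le\eta^2\|f\|^2$ with $\eta\le1$. Then, for some $c>0$,
\[
\E\|T_n^A-T_n\|^2+\E\|J_n^A-J_n\|^2\le C\eta^c,\qquad
\limsup_{\eta\to0}\sum_{i\le k}\mu_i^A\le\sum_{i\le k}\mu_i .
\]
\end{lemma}

\begin{proof}
Write $G^A(n,j)-G(n,j)$ as a telescoping sum, with factors $A$ to the left of $A_i-S_i$ and factors $S$ to its right. The right factors are contractions of $L^2$, and the left ones obey \eqref{eq:memory}. So the difference has mean square at most $C\min(\eta^2,\theta^{2(n-j)})$. The same holds for $(B^A_{n,j}-B_{n,j})|_E$. The first claim follows from $\sum_ir^{-2i}\min(\eta^2,\theta^{2i})\le C\eta^c$.

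For fixed $n$, the variables $\log\|\wedge^kT^A_{n,0}\|$ converge in probability and are bounded in $L^2(\PP)$. Their means converge, and the infimum formula in Theorem~\ref{thm:met} gives the second claim.
\end{proof}

\subsection{Spectral Convergence from Tracer Data}

\begin{theorem}[Convergence of Exponents and Modes]\label{thm:data}
Suppose that $\lambda_*<0$. For the estimator of Section~\ref{sec:scheme} and every $k$,
\[
\max(\lambda_k^N,\lambda_*)\longrightarrow\lambda_k\qquad(N\to\infty).
\]
In particular, if $\nu\le1$ then $\lambda_k^N\to\lambda_k$ in $[-\infty,0]$ for every $k$. For $a$ as in Theorem~\ref{thm:spectrum}, the sum of the Oseledets spaces of $(A_n^N)$ at time $0$ with exponents above $a$ converges in probability to $\cF_0$, in the gap metric of $H$.
\end{theorem}

Steps 4 and 5 below adapt the gluing method of Ledrappier and Young \cite{LY}; see also \cite{FGQ}.

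\begin{proof}
\emph{Step 1: consistency.} Before the redrawing rule is imposed, $\widehat G$ has mean $I$ and $\widehat C$ has conditional mean $\Pi_NS_n\Pi_N$. Their $O(N^{2d})$ entries fluctuate about these means with variance $O(1/M)$. For large $N$ the rule at most doubles second moments. With the Fourier multiplier $\mathcal R=(I+\alpha D^{-1})^{-1}\Pi_N$, we obtain
\begin{equation}\label{eq:cons}
\E\|A_n^N-\Pi_NS_n\mathcal R\|^2\le CN^{-2}.
\end{equation}
In the operator norm of $H$ the bound is $CN^{-1}$. Moreover $0\le\mathcal R\le I$ and $\|(I-\mathcal R)f\|_H\le CN^{-c}\|f\|$.

So for any $\theta\in(e^{\lambda_*},1)$ and any large $K$, Lemma~\ref{lem:pert} applies for large $N$, with $\eta=CN^{-c}$. Lemma~\ref{lem:red} and Oseledets' theorem give $\mu_k^N=\max(\lambda_k^N,\log r)$.

Fix $k$ with $\lambda_k>\lambda_*$, take $\log r<\lambda_k$, and put $\Lambda=\sum_{i\le k}\lambda_i$ and $\Lambda^N=\sum_{i\le k}\lambda_i^N$. We have shown that $\limsup\Lambda^N\le\Lambda$. Steps 2--5 prove that $\liminf\Lambda^N\ge\Lambda$.

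\emph{Step 2: the exponents are visible in a fixed matrix.} Given $\eps>0$, we claim that for large $K'$ and every $\delta>0$,
\begin{equation}\label{eq:vis}
\liminf_n\PP\big(\|\wedge^k(\Pi_{K'}S_{n,0}\Pi_{K'})\|\ge e^{n(\Lambda-\delta)}\big)\ge1-\eps .
\end{equation}
Use Lemma~\ref{lem:red} with $a<\lambda_k$. By \eqref{eq:exp}, the matrix in question equals $\Pi_{K'}J_nT_{n,0}\,c\,\Pi_{K'}+O(ne^{an})$. With probability tending to one as $K'\to\infty$, the map $c\,\Pi_{K'}$ is onto $F_0$ and $\Pi_{K'}J_n$ is injective on $F_n$. The least singular value of the latter map has a law independent of $n$. Since the singular values of $T_{n,0}|_{F_0}$ have exponents $\lambda_i$, \eqref{eq:vis} follows.

\emph{Step 3: logarithmic times.} Fix $L\ge1$ and put $n=\lceil L\log N\rceil$. We show that
\begin{equation}\label{eq:prob}
\PP\big(n^{-1}\log\|\wedge^kA^N_{n,0}\|\ge\Lambda-2\delta\big)\to1\qquad\text{for every }\delta>0 .
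\end{equation}
Construct the history operators with $K=K'$. This does not change $\Lambda$. With probability tending to one,
\[
\|\wedge^kT_{j,i}\|\le e^{\delta n+\Lambda(j-i)}\quad(0\le i\le j\le n),\qquad
\max_{1\le j\le n}\|\wedge^kT_j^N-\wedge^kT_j\|\le N^{-c}.
\]
For the first bound, cut the product into blocks of a fixed length $n_0$ with $\E\log\|\wedge^kT_{n_0,0}\|\le n_0(\Lambda+\delta/2)$, and apply Birkhoff's theorem to the blocks. The second follows from Lemma~\ref{lem:pert} and Markov's inequality.

Expanding the perturbed product gives
\[
\|\wedge^kT^N_{n,0}-\wedge^kT_{n,0}\|\le e^{n(\Lambda+\delta)}\sum_{j\ge1}\big(nN^{-c}e^{\delta n-\Lambda}\big)^j\le e^{n(\Lambda-2\delta)},
\]
provided that $5\delta L<c$ and $N$ is large. Now $\Pi A^N_{n,0}|_E=\iota^*T^N_{n,0}\iota$, and likewise for $S$. By \eqref{eq:vis}, the probability in \eqref{eq:prob} has lower limit at least $1-\eps$. Since $\eps$ is arbitrary, \eqref{eq:prob} holds.

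\emph{Step 4: gluing.} The observation noise gives $A_j^N=\bar A_j+\Xi_j\Sigma_j$, where $\Xi_j$ is a standard Gaussian matrix independent of $(\bar A_j,\Sigma_j)$ and of the other steps. Here
\[
\Sigma_j=\varsigma M^{-1/2}\widehat G^{1/2}(\widehat G+\alpha D^{-1})^{-1}
\]
has all singular values at least $N^{-C}$. In particular the matrices $A_j^N$ are almost surely invertible. For $i<j\le m$ put
\[
\ell(i,j,m)=\log\frac{\|\wedge^kA^N_{m,j}\|\,\|\wedge^kA^N_{j-1,i}\|}{\|\wedge^kA^N_{m,i}\|}.
\]
The singular value decomposition gives $\ell\le-\log|\det(O_1^\top A_j^NO_2)|$, with orthonormal $k$-frames $O_1,O_2$ independent of step $j$.

Conditionally on everything except $\Xi_j$, this determinant is at least $N^{-Ck}|\det(A'+\Xi')|$ in absolute value. Here $A'$ is fixed and $\Xi'$ is a standard Gaussian $k\times k$ matrix. The distance from each row of $A'+\Xi'$ to the span of the preceding rows is below $x$ with probability at most $x$. Hence
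\begin{equation}\label{eq:glue}
\PP\big(\ell(i,j,m)>C\log N+t\big)\le ke^{-t/k}\qquad(t\ge0).
\end{equation}
Taking expectations and concatenating blocks of length $n$ gives
\begin{equation}\label{e:super}
\Lambda^N\ge\frac{\E\log\|\wedge^kA^N_{n,0}\|-C\log N}{n+1},
\end{equation}
where $C$ is independent of $n$.

\emph{Step 5: the exceptional event.} By \eqref{eq:cons}, with probability tending to one, $\|A_j^N\|\le2$ for all $1\le j\le\lceil\log N\rceil$. Combine this with \eqref{eq:prob} for $L=1$. For some $C_2>0$ and all large $N$, with probability at least $1/2$,
\[
\|\wedge^kA^N_{j,0}\|\ge N^{-C_2}\qquad\text{for all }0\le j\le\lceil\log N\rceil .
\]
Put $t_0=0$, and let $t_{i+1}$ be the first $j>t_i$ with $\|\wedge^kA^N_{j,t_i}\|<N^{-C_2}$. These times form a renewal process whose increments exceed $\log N$ with probability at least $1/2$. The number $\mathfrak m$ of renewals up to $n=\lceil L\log N\rceil$ therefore has fourth moment bounded independently of $N$. Gluing at these times gives
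\[
-\log\|\wedge^kA^N_{n,0}\|\le(\mathfrak m+1)\Big(C_2\log N+\max_{0\le i<j\le m\le n}\ell(i,j,m)^+\Big).
\]
By \eqref{eq:glue} and a union bound, the maximum has $L^4$ norm $O(\log N)$. Thus the negative part of $n^{-1}\log\|\wedge^kA^N_{n,0}\|$ is bounded in $L^2$.

With \eqref{eq:prob} and \eqref{e:super}, this gives $\liminf\Lambda^N\ge\Lambda-C/L$. Let $L\to\infty$. Taking differences in $k$ shows that $\lambda_k^N\to\lambda_k$ whenever $\lambda_k>\lambda_*$. If $k$ is the first index with $\lambda_k=\lambda_*$, then Lemma~\ref{lem:pert} gives $\limsup\lambda_k^N\le\log r$, and we let $\log r\downarrow\lambda_*$. This proves the convergence of the exponents.

\emph{Step 6: the modes.} Let $m=m(a)\ge1$ and $\log r<a$. For large $N$, the space $F_0^N$ has dimension $m$. Let $e^N$ be a unit $m$-vector spanning it. By stationarity, $\E\log\|\wedge^mT^N_{n,0}e^N\|=n\sum_{i\le m}\mu_i^N$. So the nonnegative variable
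\[
n^{-1}\log\big(\|\wedge^mT^N_{n,0}\|\big/\|\wedge^mT^N_{n,0}e^N\|\big)
\]
tends to zero in mean as first $N\to\infty$ and then $n\to\infty$.

In the same limit, with probability tending to one, the ratio of the $(m+1)$st to the $m$th singular value of $T^N_{n,0}$ is at most $e^{-cn}$. Hence $F_n^N$ is close in probability to the leading left singular space of $T^N_{n,0}$. The same holds for $F_n$ and $T_{n,0}$. These singular spaces are close by Lemma~\ref{lem:pert}. Stationarity now gives $F_0^N\to F_0$ in probability.

Since $J_0^N\to J_0$ and $J_0$ is injective on $F_0$, we get $J_0^NF_0^N\to\cF_0$. Finally, $J_n^NT_n^N=A_n^NJ_{n-1}^N$. So $J_n^NF_n^N$ is a stationary invariant family of dimension $m$ whose nonzero vectors have exponents above $a$. It is therefore the required sum of Oseledets spaces.
\end{proof}

\subsection{The Limit of Vanishing Diffusivity}

For regularization by diffusion there is no observation noise. Lemma~\ref{lem:neg} takes its place, in an argument modeled on that of Furstenberg and Kifer \cite{FK}.

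\begin{theorem}[Convergence of the Decay Rate]\label{thm:limit}
Let $d\ge3$, $\nu>1$, and let $\gamma$ be sufficiently large. Then $\lambda_1>\lambda_*$, each nonzero $f\in H$ has $\chi(f)=\lambda_1$ almost surely, and
\[
\lim_{\kappa\downarrow0}\lambda^\kappa=\lambda_1 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:LY}, we may assume that $2\lambda_*<-C_1=-C_0-1$. Theorem~\ref{thm:batchelor} gives $\lambda_1>\lambda_*$. Since $S_n$ is bounded on $H$, the estimates for $\kappa=0$ extend to $f\in H$.

\emph{Step 1: the upper bound.} The difference $(S^\kappa_{t,0}-S^0_{t,0})f$ solves \eqref{eq:spde} with forcing $\kappa\Delta S^0_{t,0}f$. For $h_l=|l|^{-2}$ we have $\cL h\le Ch$, so It\^o's formula bounds its mean square in $H^{-1}$ by $C_t\kappa\|f\|^2$. Interpolation with $L^2$ gives
\begin{equation}\label{eq:kappa}
\E\|(S^\kappa_{t,0}-S^0_{t,0})f\|_H^2\le C_t\sqrt\kappa\,\|f\|^2 .
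\end{equation}
By Lemma~\ref{lem:pert}, $\limsup\mu_1^\kappa\le\lambda_1$ when $\log r<\lambda_1$.

Let $\kappa>0$ and $\rho_t=S^\kappa_{t,0}f$. For each $R$, the energy identity gives
\[
\|\rho_{n+1}\|^2\le e^{-2R}\|\rho_n\|^2+C_{R,\kappa}\int_n^{n+1}\|\rho_t\|_H^2\,dt .
\]
By \eqref{eq:LY} and Borel--Cantelli, the integral is eventually at most $n^2\|\rho_n\|_H^2$. So the exponents of $\rho_n$ in $L^2$ and in $H$ agree, and they are at most $\mu_1^\kappa$ by Lemma~\ref{lem:red}. The cocycle is compact, so almost surely some Fourier mode has exponent $\lambda^\kappa$ \cite{Rue}. Hence $\limsup\lambda^\kappa\le\lambda_1$.

\emph{Step 2: the low modes retain a share of the scalar.} Put $\Theta(f)=(\|f\|_H^2/Y(f))^{p/2}$ and choose $a\in(\lambda_*,-C_1/2)$. By interpolation, \eqref{eq:LY} gives
\[
\E\|S^\kappa_{t,0}f\|_H^2\le2e^{2at}\|f\|_H^2+C_tY(f).
\]
With \eqref{eq:neg}, Cauchy--Schwarz and Jensen's inequality, we obtain $\E\Theta(S^\kappa_{t,0}f)\le\frac12\Theta(f)+C$ for a large integer $t$. Therefore
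\begin{equation}\label{eq:tight}
\sup_n\E\Theta(S^\kappa_{n,0}f)\le C\Theta(f)\qquad(0\le\kappa\le1).
\end{equation}
A bound on $\Theta(f)$ places $f/\|f\|_H$ in a set
\[
\mathcal C_\delta=\{f:\|f\|_H\le1,\ \|f\|_{-s}\ge\delta\},\qquad\delta>0,
\]
which is weakly compact in $H$.

\emph{Step 3: every initial condition has the top rate.} Let $\kappa=0$, and use Lemma~\ref{lem:red} with $a$ just below $\lambda_1$. Put $\pi(f)=\PP(c(f)\ne0)=\PP(\chi(f)=\lambda_1)$.

Suppose that $f_j\to f$ weakly in $H$. Then $f_j\to f$ in $H^{-3/4}$, and \eqref{eq:LY} and \eqref{eq:memory} give $\E\beta(f_j-f)^2\to0$. So $c(f_j)\to c(f)$ in probability, and $\pi$ is weakly sequentially lower semicontinuous.

The set $\mathcal Z=\{\pi=0\}$ is thus a closed subspace. It is translation invariant, so it is spanned by Fourier modes. Since $\pi(f)=\E\pi(S_1f)$, each $f\in\mathcal Z$ has $S_1f\in\mathcal Z$ almost surely. By \eqref{eq:ito}, energy passes at a positive rate between any two nonparallel frequencies. So if $\mathcal Z$ contains one mode, it contains all of them. That would contradict $c(\cP)=F_0\neq\{0\}$.

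Hence $\pi>0$ away from zero, and $\pi$ is bounded below on each $\mathcal C_\delta$. Let $f\ne0$. By L\'evy's zero--one law, $\pi(S_{n,0}f)$ converges to the indicator of $\{\chi(f)=\lambda_1\}$. By \eqref{eq:tight} and Fatou's lemma, $\liminf\Theta(S_{n,0}f)<\infty$ almost surely. The limit therefore cannot be zero, and $\pi(f)=1$.

\emph{Step 4: the lower bound.} Fix $\eps\in(0,1)$ and a nonzero $f_0\in\cP$, and put $\rho_n=S^\kappa_{n,0}f_0$. By \eqref{eq:tight}, there is $\delta$ such that $\rho_n/\|\rho_n\|_H\in\mathcal C_\delta$ with probability at least $1-\eps$, for each $n$ and $\kappa$.

Step 3 and compactness give $\inf_{f\in\mathcal C_\delta}\PP(\|c(f)\|\ge\eta)\to1$ as $\eta\to0$. Use \eqref{eq:exp} as in the proof of \eqref{eq:vis}. We find $K'$ and $m$ such that
\[
\PP\big(\|\Pi_{K'}S_{m,0}f\|_H\ge2e^{m(\lambda_1-\eps)}\big)\ge1-\eps\qquad(f\in\mathcal C_\delta).
\]
Also, $\Pi_{K'}(S^\kappa_{m,0}-S_{m,0})f\to0$ in mean square, uniformly over $f\in L^2$ with $\|f\|_H\le1$. To see this, use \eqref{eq:kappa} on the low frequencies of $f$ and the first bound in \eqref{eq:LY} on the rest.

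So for small $\kappa$, each of the variables $X_j=m^{-1}\log(\|\rho_{(j+1)m}\|_H/\|\rho_{jm}\|_H)$ satisfies $\PP(X_j<\lambda_1-\eps)\le3\eps$. By \eqref{eq:neg} and \eqref{eq:tight}, $\E e^{-pmX_j}\le Ce^{Cm}$. Jensen's inequality gives $\E e^{-pX_j}\le C$, independently of $m$, $j$ and $\kappa$. Thus $\E X_j\ge\lambda_1-C\sqrt\eps$. Averaging over $j$ gives $\lambda^\kappa\ge\lambda_1-C\sqrt\eps$.
\end{proof}

\section{Applications}\label{sec:app}

\begin{itemize}
\item \textbf{Reduced-order modeling.} By Theorem~\ref{thm:spectrum}, $m(a)$ modes describe the averages of a transported scalar against observables in $H^{1/2}$, with error $e^{an+o(n)}$. By Theorem~\ref{thm:data}, the computed modes converge to them, whichever admissible kernel is used.

\item \textbf{Filament width.} The energy identity and Theorem~\ref{thm:batchelor} give
\[
\limsup_{t\to\infty}\frac1t\,\E\int_0^t\frac{\|\nabla\rho_{t'}\|^2}{\|\rho_{t'}\|^2}\,dt'\le\frac{C_*}\kappa .
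\]
In this averaged sense the length $\|\rho\|/\|\nabla\rho\|$ is at least of order $\sqrt\kappa$. For differentiable flows this is the Batchelor scale.

\item \textbf{Other random flows.} The proofs of Theorems~\ref{thm:spectrum} and~\ref{thm:data} do not use that the velocity is Gaussian or white. They apply to independent, identically distributed volume-preserving maps that satisfy \eqref{eq:hyp} in some $H^{-\sigma}$, $0<\sigma\le1/2$, with $\log\theta$ in place of $\lambda_*$.
\end{itemize}

\section{Conclusion}\label{sec:concl}

For Mat\'ern random flows, kernel Koopman approximations have an intrinsic spectral limit, with no assumption of compactness or self-adjointness. The decay rate obeys the Batchelor bound, and under the hypotheses of Theorem~\ref{thm:limit} it converges as the diffusivity vanishes.

\subsection{Future Directions}

\begin{itemize}
\item \textbf{Location of the exponents.} We prove $\lambda_1>\lambda_*$ only for $d\ge3$, with $\nu\le1$ or $\gamma$ large. We do not determine how many further exponents exceed $\lambda_*$, or what happens below it.
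\item \textbf{Dimension two.} We have not proved the Batchelor bound for $\nu\le1$, or Theorem~\ref{thm:limit}, when $d=2$.
\item \textbf{Exact data and correlated velocities.} The proof of Theorem~\ref{thm:data} needs the observation noise. All our proofs use independence in time, so they do not cover Navier--Stokes velocities.
\end{itemize}

\end{document}
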